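# Oracle complexity of deterministic incremental methods for nonsmooth convex semi-infinite programming problems at high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** Incremental methods for convex semi-infinite problems (SIPs) inspect only part of the index set at most trial points. We study how much this can save when the method is deterministic and only oracle calls are counted. The problem is feasible, has $n$ variables in the unit ball, and has convex 1-Lipschitz data. The index set is divided into $N$ pieces, and one call maximizes the constraint over one piece. With $L=\log_2(1/\varepsilon)$, cutting planes find an $\varepsilon$-feasible and $\varepsilon$-optimal point in $O(NnL)$ calls. We give a deterministic method that needs $O(Nn^2\log n+(nL)^3\log^3(nL))$ calls, so the coefficient of $N$ does not depend on the accuracy. We also prove that for large $n$, $N\ge 8$ and $\varepsilon\le n^{-16}$, every deterministic method needs $\Omega(Nn\min\{L,n\}/\log^3 n)$ calls. In this range the complexity is therefore $Nn\min\{L,n\}$ up to powers of $\log n$, provided that $L\le n$ or $N\ge nL^3\log^3(nL)$.

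**Keywords** Semi-infinite programming · Nonsmooth optimization · Incremental method · Oracle complexity

## 1 Introduction

Convex SIPs arise in robust optimization, Chebyshev approximation and filter design [12]. We consider the problem

$$
f^*:=\min\{f(x):\ c(x,y)\le 0\ \text{ for all } y\in Y,\ \ x\in X\} \tag{1.1}
$$

under the following conditions:

- $X$ is a known convex body in the Euclidean unit ball of $\mathbf R^n$, $n\ge2$, and $Y$ is compact.
- The functions $f$ and $c(\cdot,y)$ are convex and 1-Lipschitz on $\mathbf R^n$, and $c(x,\cdot)$ is upper semicontinuous.
- The problem is feasible. No constraint qualification is assumed.

The expensive part of (1.1) is the evaluation of $h(x):=\max_{y\in Y}c(x,y)$. Let $Y=Y_1\cup\dots\cup Y_N$, where the pieces are nonempty, compact, and simple enough for the maximization to be carried out on each of them. For example, $c(x,\cdot)$ may be concave on each piece, or the pieces may be the points of a finite index set. A *call* solves the inner problem on one piece. We refer to $N$ calls as a *sweep*, which is the cost of one evaluation of $h$.

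Write $L:=\log(1/\varepsilon)$, with all logarithms to base 2. The center of gravity method reaches accuracy $\varepsilon$ in $O(nL)$ sweeps [14]. Incremental bundle methods try to do better by visiting only a few constraints at most iterations. They were developed for minimax problems in [6, 8]. Pang, Lv and Wang [15] carried them over to (1.1), using an improvement function as in [16] and an inexact inner solver, and gave a convergence analysis without a bound on the cost. It is natural to ask whether incomplete evaluation reduces the worst-case cost at all, and by how much.

For randomized methods there are positive answers. Clarkson's sampling algorithm [4] makes $O(n)$ sweeps, in addition to solving small subproblems. In high dimension and at low accuracy, Carmon et al. [2] showed that the optimal coefficient of $N$ is $\varepsilon^{-2/3}$ up to logarithms; see [9] for a recent sampling method.

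Less is known for deterministic methods. The derandomization of Clarkson's algorithm by Chazelle and Matoušek [3] requires the violation patterns of the constraints to be few and enumerable, which is not available for black-box convex functions. Gao et al. [7] found the largest of $N$ numbers of $L$ bits with $O(N+L)$ threshold tests, which corresponds to one variable and constraints $x\ge a_i$. The deterministic lower bounds of Woodworth and Srebro [17] concern finite sums in a dimension that grows with $N$.

In this paper we answer the question for deterministic methods at high accuracy. Let $Q(n,N,\varepsilon)$ be the optimal worst-case number of calls. Theorem 4.1 gives

$$
Q(n,N,\varepsilon)=O\big(Nn^2\log n+(nL)^3\log^3(nL)\big). \tag{1.2}
$$

Theorem 5.1 gives, for large $n$, $N\ge8$ and $\varepsilon\le n^{-16}$,

$$
Q(n,N,\varepsilon)=\Omega\big(Nn\min\{L,n\}/\log^3 n\big). \tag{1.3}
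$$

Hence, in this range, incremental evaluation saves at most a factor $O(\log^3n)$ as long as no more than $n$ bits of accuracy are required. Beyond $n$ bits the coefficient of $N$ stops growing, and its limiting order is $n^2$ up to powers of $\log n$. This exceeds what randomization achieves by a factor of nearly $n$ (Remark 1). Both results concern oracle calls only, and we make no claim about arithmetic cost or numerical performance.

Our method is built on the improvement function with a level $\tau$,

$$
H_\tau(x):=\max\{f(x)-\tau,\ h(x)\}.
$$

It need not verify any trial point on the whole index set. Instead, it arranges the calls so that a centerpoint of the trial points is certain to be almost feasible. The use of nets of random samples goes back to [4, 11], and the search over levels adapts the backtracking of [7]. The lower bound uses a resisting oracle [14]. From [17] it borrows the idea of working in phases in which most components are not queried.

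Section 2 fixes the model and the tools, and Sect. 3 states the method. We prove (1.2) in Sect. 4 and (1.3) in Sect. 5.

## 2 Preliminaries

### 2.1 Concepts

Throughout, $0<\varepsilon\le1/2$, $|\cdot|$ denotes the Euclidean norm of a vector, and $C$ denotes absolute constants. A point $x\in X$ is an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$ and $h(x)\le\varepsilon$. We use five known facts.

**(F1)** A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume [10].

**(F2)** Every finite multiset in $\mathbf R^n$ has a *centerpoint* $z$: each closed halfspace containing $z$ contains at least a fraction $1/(n+1)$ of the multiset [13, Sect. 1.4]. In particular, $z$ lies in its convex hull.

**(F3)** Let $\mathcal R$ be a family of subsets of $\{1,\dots,R\}$ with VC dimension at most $v$. An *$\alpha$-net* is a set that meets every member of $\mathcal R$ with at least $\alpha R$ elements. For $\alpha,\delta\le1/2$, a sample of $C\alpha^{-1}(v\log(1/\alpha)+\log(1/\delta))$ independent uniform elements is an $\alpha$-net with probability at least $1-\delta$ [1, 11].

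**(F4)** Let $m\ge k$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$ [5].

**(F5)** If $u$ is uniform on the unit sphere of a $k$-dimensional subspace and $|z|\le1$, then $\Pr(\langle u,z\rangle>t)\le2e^{-kt^2/2}$ [13, Sect. 14.1].

### 2.2 The oracle for the inner subproblem

Put $h_i(x):=\max_{y\in Y_i}c(x,y)$. A call for piece $i$ at $x$ returns an index $y\in Y_i$ with

$$
c(x,y)\ge h_i(x)-\omega,
$$

together with $c(x,y)$ and a subgradient of $c(\cdot,y)$ at $x$. The error $\omega\ge0$ need not be known. A call for the objective returns $f(x)$ and a subgradient.

A deterministic method chooses each call and its output as measurable functions of the previous answers. We define $Q(n,N,\varepsilon)$ as the least number of calls with which such a method finds an $\varepsilon$-solution of every instance when $\omega=0$.

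### 2.3 Bundle information

Let $\eta:=\varepsilon/4$. Fix a set $\Gamma\subset X$ with at most $(3/\eta)^n$ elements such that every point of $X$ is within $\eta$ of $\Gamma$.

For a level $\tau$, the bundle is a list of pairs $(g^l,\hat x^l)$. It defines the set

$$
P:=\{z\in X:\ \langle g^l,z-\hat x^l\rangle\le-\eta\ \text{ for all } l\}.
$$

The *trial point* is a point $x\in\Gamma$ nearest to the centroid $\hat x$ of $P$, with ties broken by a fixed rule. A call at $x$ is a *violation* if it shows that $c(x,y)>3\eta$ or $f(x)-\tau>3\eta$. In that case a *cut* adds $(g,\hat x)$ to the bundle, where $g$ is the returned subgradient. The level is *refuted* once $\operatorname{vol}P<(\eta/2)^n\operatorname{vol}X$.

**Lemma 2.1** *A level is refuted after at most $M_0:=\lceil2n\log(2/\eta)\rceil$ cuts. If $\tau$ is refuted, then $\tau<f^*$.*

*Proof* By (F1), each cut multiplies the volume by at most $1-1/e<2^{-1/2}$. This proves the first claim.

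Let $\tau\ge f^*$, let $x^*$ solve (1.1), and put $X^*:=x^*+(\eta/2)(X-x^*)$. Then $H_\tau\le\eta$ on $X^*$. For $z\in X^*$ and any violation, the subgradient inequality gives

$$
\eta\ge H_\tau(z)>3\eta+\langle g,z-x\rangle\ge2\eta+\langle g,z-\hat x\rangle .
$$

Thus $X^*\subset P$ at all times, and $\tau$ is never refuted. □

## 3 A constrained incremental centerpoint method

The method makes $R$ iterations. Its global parameters are

$$
B:=\lceil\log(5/\eta)\rceil,\quad M:=(8B+1)(M_0+1),\quad s:=(n+1)M,\quad R:=4Bs,
$$

and, for $j\ge1$,

$$
\alpha_j:=\frac1{8(n+1)j^2},\qquad \lambda_j:=2^jn\log n,\qquad q_j:=\lceil C_0\,nj^2\lambda_j\rceil .
$$

The absolute constant $C_0\ge1$ is fixed in Lemma 4.3. Let $J$ be the least $j$ with $q_j\ge R$. Since $q_j\ge2^j$ and $R\le(BM)^2$, we have

$$
J\le\lceil\log R\rceil\le BM=\frac R{4(n+1)}. \tag{3.1}
$$

A *timetable* is a family of sets $\sigma_{ij}\subset\{1,\dots,R\}$, for $i\le N$ and $j\le J$, such that $|\sigma_{ij}|\le q_j$ and $\sigma_{iJ}=\{1,\dots,R\}$. Every piece has a *rank*. While piece $i$ has rank $j$, it is visited at the iterations in $\sigma_{ij}$.

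**Algorithm 1**

**Step 0 (Initialization).** Take a timetable and a point $x^0\in X$. Define the levels $\tau_a:=f(x^0)-3+a\eta$ for $0\le a\le2^B$. Put the interval $[0,2^B]$ on a stack. Set $t:=1$, and $j_i:=1$, $t_i:=1$ for every piece $i$.

**Step 1 (Level selection).** Pop an interval $[a,b]$. Start a *run* with the level $\tau_b$ and an empty bundle.

**Step 2 (Partial test).** Let $x^t$ be the trial point. Call the oracle at $x^t$ for the objective and for every piece $i$ with $t\in\sigma_{ij_i}$. If there is a violation, make one cut. Otherwise declare iteration $t$ *clean*.

**Step 3 (Promotion).** For each $i$ with $j_i<J$, check whether there is a closed halfspace $E$ such that

$$
\{t'\in[t_i,t]:\ t'\text{ is clean and }x^{t'}\in E\}
$$

has at least $\alpha_{j_i}R$ elements and is disjoint from $\sigma_{ij_i}$. If so, increase $j_i$ by one and set $t_i:=t+1$.

**Step 4 (Update).** If $t=R$, go to Step 5. Otherwise increase $t$ by one and proceed as follows.

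- If $\tau_b$ is refuted, go to Step 1.
- If $b-a>1$ and the run has had $s$ clean iterations, push the right half of $[a,b]$, then the left half, and go to Step 1.
- In all other cases, go to Step 2.

**Step 5 (Output).** Let $\bar a$ be the largest index of a refuted level, or $0$ if there is none. *Retain* the clean iterations whose level was at most $\tau_{\bar a+1}$. Return a centerpoint $\bar x$ of their trial points, counted with multiplicity.

Steps 1 and 4 search for the optimal value. They treat a level as attainable after only a short trial, and backtrack if it is refuted later. Step 3 makes no calls. It visits a piece more often when the trial points have drifted in a way that its timetable has missed.

## 4 Convergence results

The first two lemmas hold for every timetable.

**Lemma 4.1** *Algorithm 1 is well defined and makes at most $8B+1$ runs. It retains at least $R/2$ iterations, and $f(x^t)\le f^*+\varepsilon$ for each of them.*

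*Proof* We have $\tau_0<f^*\le\tau_{2^B}$. By induction, the current interval $[a,b]$ and the intervals on the stack tile $[a,2^B]$ from left to right, and either $a=0$ or $\tau_a$ has been refuted. By Lemma 2.1 the level $\tau_{2^B}$ is never refuted, so the stack is nonempty in Step 1.

Each split follows $s$ clean iterations and creates two intervals. Hence there are at most $1+2R/s=8B+1$ runs, and at most $M$ iterations are not clean.

A clean iteration that is not retained belongs to a run with $a\le\bar a$ and $b>\bar a+1$. The interval of such a run is dyadic, has length at least 2, and contains $[\bar a,\bar a+1]$. There are at most $B$ such intervals. Each is run at most once, for at most $s$ clean iterations. So at least $R-M-Bs\ge R/2$ iterations are retained.

For each of them, $f(x^t)\le\tau_{\bar a}+4\eta\le f^*+\varepsilon$. □

**Lemma 4.2** *The output satisfies $h(\bar x)\le3\eta+\omega$.*

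*Proof* Suppose that $h_i(\bar x)>3\eta+\omega$. Then some closed halfspace $E$ contains $\bar x$ and is disjoint from $\{x\in X:h_i(x)\le3\eta+\omega\}$. By (F2) and Lemma 4.1, at least $R/(2(n+1))$ clean iterations have $x^t\in E$.

Piece $i$ was visited at none of these iterations, because a visit would have been a violation. By Step 3, at most $\alpha_jR+1$ of them occur while $i$ has a given rank $j<J$. None occurs while $i$ has rank $J$. By (3.1), their total number is at most

$$
\frac{\pi^2}{6}\cdot\frac R{8(n+1)}+J<\frac R{2(n+1)},
$$

a contradiction. □

It remains to find one timetable under which few pieces are promoted, whatever the instance. The *record* of an execution is the sequence whose $t$th entry is $x^t$ if iteration $t$ is clean, and a blank otherwise. Within a run, the trial point changes only after a cut. So the record consists of at most $2M$ constant stretches.

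Call any sequence of length $R$ over $\Gamma\cup\{\text{blank}\}$ with at most $2M$ constant stretches *admissible*. There are at most $2^\Lambda$ admissible sequences, where

$$
\Lambda:=2M\log\big(R(|\Gamma|+1)\big)=O(n^2L^3). \tag{4.1}
$$

The *ranges* of such a sequence are the sets $\{t\in I:\text{entry } t \text{ is a point of } E\}$, where $I$ is an interval and $E$ is a closed halfspace.

**Lemma 4.3** *If $C_0$ is large enough, there is a timetable with the following property. For every admissible sequence and every $j<J$, the number of pieces $i$ for which $\sigma_{ij}$ is not an $\alpha_j$-net of its ranges is at most*

$$
\beta_j:=\max\{eN2^{-\lambda_j},\ (\Lambda+j+1)/\lambda_j\}.
$$

*Proof* For $j<J$, let each $\sigma_{ij}$ consist of $q_j$ independent uniform draws. Fix an admissible sequence.

By the Sauer–Shelah lemma, its ranges cut out at most $(k^2+1)\sum_{l\le n+1}\binom kl$ subsets of any $k$ iterations. Their VC dimension is therefore $O(n)$. Moreover $n\log(1/\alpha_j)=O(\lambda_j)$. By (F3), for large $C_0$ each $\sigma_{ij}$ fails to be an $\alpha_j$-net with probability at most $2^{-2\lambda_j}$.

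These failures are independent for different $i$. With $k:=\lfloor\beta_j\rfloor+1$, the probability of at least $k$ failures is at most

$$
\binom Nk2^{-2\lambda_jk}\le\Big(\frac{eN2^{-2\lambda_j}}k\Big)^k\le2^{-\lambda_jk}\le2^{-\Lambda-j-1}.
$$

The sum over all admissible sequences and all $j$ is at most $1/2$. □

This timetable depends only on $X$, $N$ and $\varepsilon$, and can be found by a finite search before any call is made. Once it is fixed, Algorithm 1 is deterministic.

**Theorem 4.1** *With the timetable of Lemma 4.3, Algorithm 1 returns a point $\bar x\in X$ with*

$$
f(\bar x)\le f^*+\varepsilon,\qquad h(\bar x)\le\varepsilon+\omega
$$

*on every instance of (1.1). It makes $O\big(Nn^2\log n+(nL)^3\log^3(nL)\big)$ calls.*

*Proof* The point $\bar x$ lies in the convex hull of the retained trial points, so Lemmas 4.1 and 4.2 give the two inequalities.

If piece $i$ is promoted from rank $j$, then $\sigma_{ij}$ is not an $\alpha_j$-net for the ranges of the record. Hence at most $\beta_j$ pieces reach rank $j+1$, and the number of calls is at most

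$$
R+1+Nq_1+\sum_{j<J}\beta_jq_{j+1}.
$$

Here $q_1=O(n^2\log n)$ and $q_{j+1}=O(nj^2\lambda_j)$. Since $\sum_jnj^2\lambda_j2^{-\lambda_j}=O(1)$, the last sum is $O(N+n(\Lambda+J)J^3)$. The result follows from (4.1), $R=O(n^2L^3)$ and $J=O(\log(nL))$. □

*Remark 1* For comparison, Clarkson's sampling scheme [4] takes the following form in our model, with $\omega=0$. It keeps a working set of pieces and makes $n+2$ rounds. In each round it draws $\lceil\sqrt N\ln(3(n+2)|\Gamma|)\rceil$ random pieces. It finds an $\varepsilon$-solution in $\Gamma$ of the problem restricted to these pieces and the working set. It then makes one sweep and adds to the working set all pieces violated by more than $\varepsilon$.

By a union bound over $\Gamma$, with probability at least $2/3$ no round adds more than $\sqrt N$ pieces. Each piece is violated in at most one round, so a Radon point of the $n+2$ iterates is an $\varepsilon$-solution. The cost is $(n+2)N+\sqrt N(nL)^{O(1)}$ calls. The next section shows that no deterministic method can match this.

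## 5 Lower bound results

Let $X$ be the unit ball, $f\equiv0$, $Y_i=[i-1,i]$, and

$$
c(x,y):=|\sin\pi y|\operatorname{dist}(x,K_i)\qquad(y\in Y_i), \tag{5.1}
$$

where $K_1,\dots,K_N\subset X$ are polytopes with a common point. The constraint is continuous in $y$ and concave on each piece, and $h_i=\operatorname{dist}(\cdot,K_i)$. A call for piece $i$ at $x$ can be answered from the projection of $x$ onto $K_i$, so we give the method this projection. Calls for the objective carry no information and are ignored.

### 5.1 A resisting oracle

The oracle keeps a nonempty compact convex set $Z$, the *core*. Initially $Z=X$, and the core can only shrink. The oracle also keeps finite sets $A_i$ of *anchors*, initially empty.

To answer a call $(i,x)$, it returns the projection $z$ of $x$ onto $\operatorname{conv}(A_i\cup Z)$. The point $z$ is a convex combination of points of $A_i$ and one point of $Z$. The oracle selects such a point of $Z$ by a fixed measurable rule and adds it to $A_i$.

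**Lemma 5.1** *For every point $x^*$ of the final core, all answers are correct for the sets $K_i:=\operatorname{conv}(A_i\cup\{x^*\})$ formed from the final anchors.*

*Proof* Each answer for piece $i$ lies in $K_i$. It was computed as the projection onto a convex set containing $K_i$. □

### 5.2 One stage

We take $n$ sufficiently large and $N\ge8$, and set

$$
D:=\lceil200\log n\rceil,\qquad\gamma:=\lceil2\log n\rceil,\qquad\ell:=\lfloor N/8\rfloor .
$$

Let $T=2^\kappa$ be the largest power of two with $512\,DT\log(2n)\le n$. Thus $T=\Omega(n/\log^2n)$. A *stage* consists of $T\ell$ calls.

The next lemma provides a certificate that the anchors of a stage are of no use to the method. The certificate involves only $\gamma$ pieces. For this reason a stage will use up only $\gamma$ dimensions, and there is room for about $n/\gamma$ stages.

**Lemma 5.2** *Suppose that the core is a ball in an affine subspace of dimension $d\ge n/2$, and choose coordinates in which it is the unit ball of $\mathbf R^d$. Let $I$ be a set of at least $N/2$ pieces. Against any deterministic method, the core can be shrunk during the next stage so that the following holds.*

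*There are a set $I'\subset I$ with $|I\setminus I'|\le N/(2n)$, a nonempty set $\mathcal G\subset I'$ with $|\mathcal G|\le\gamma$, a point $x'$, and affine functions $p_j$, $j\in\mathcal G$, such that:*

(i) *the ball of $\mathbf R^d$ with center $x'$ and radius $n^{-8}$ lies in the core;*

(ii) *each $p_j$ vanishes at $x'$ and is $n^6$-Lipschitz, and $\varphi:=\sum_{j\in\mathcal G}p_j$ is 1-Lipschitz;*

(iii) *$\varphi(z)\ge1/4$ for every anchor $z$ that a piece of $I'$ receives in this stage;*

(iv) *$|p_j(z)|\le1/(8\gamma)$ for every anchor $z$ that piece $j\in\mathcal G$ receives in this stage.*

*Proof* Write $\tilde x:=(x,1)$, and identify affine functions on $\mathbf R^d$ with vectors in $\mathbf R^{d+1}$.

*The play.* Divide the stage into phases $0,\dots,T-1$ of $\ell$ calls each. A *window* is a dyadic interval of phases. For each window $W$, draw an independent standard Gaussian matrix $G_W$ with $m_W:=D|W|$ rows and $d+1$ columns. When the last phase of $W$ ends, intersect the core with

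$$
\{x:\ |G_W\tilde x|\le n^{-7}\}, \tag{5.2}
$$

unless the intersection is empty. Let $G$ be the matrix formed by all these rows. It has $m=DT(\kappa+1)\le d/256$ rows.

The binary expansion of $k$ partitions the phases $0,\dots,k-1$ into a family $\mathcal W_k$ of consecutive windows of decreasing lengths. A piece is *light* in $W$ if it is called at most $m_W/8$ times during $W$. It is *available* in phase $k$ if it is not called in that phase and is light in all windows of $\mathcal W_k\cup\mathcal W_{k+1}$.

For the analysis, let $\mathcal G$ consist of $\gamma$ independent uniform draws from $I$. Independently of $\mathcal G$, let $u$ be a uniform unit vector in the subspace $\{u\in\mathbf R^d:G(u,0)=0\}$. The play does not depend on $\mathcal G$ or $u$. Let $I'$ be the set of pieces in $I$ all of whose anchors $z$ from this stage satisfy $\langle u,z\rangle\le1/4$.

*Four events.* Each of the following has probability tending to 1 as $n\to\infty$, uniformly in $N$ and in the method.

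**(a)** *We have $\|G\|\le3\sqrt n$, and the least-norm solution $x^\circ$ of $G\tilde x=0$ satisfies $|x^\circ|\le1/4$.*

By (F4), with high probability the norm bound holds, the last column of $G$ has norm at most $2\sqrt m$, and the $m$ singular values of the remaining matrix are at least $\sqrt d/2$. Then $|x^\circ|\le4\sqrt{m/d}\le1/4$. On this event every restriction (5.2) is imposed.

**(b)** *In every phase, some member of $\mathcal G$ is available.*

A window $W$ contains $\ell|W|$ calls, so at most $8\ell/D$ pieces are not light in it. In a given phase, the number of unavailable pieces is thus at most

$$
\ell+16(\kappa+1)\ell/D\le2\ell\le|I|/2 .
$$

Hence (b) fails with probability at most $T2^{-\gamma}\le1/n$.

**(c)** *Let two members of $\mathcal G$, possibly equal, be light in a window $W$. Let $U$ be the span of the vectors $\tilde z$ over their anchors $z$ from $W$. Then, for all $v\in U$ and all later windows $W'$ with $|W'|\le|W|$,*

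$$
|G_Wv|\ge\tfrac14\sqrt{m_W}\,|v|,\qquad|G_{W'}v|\le2\sqrt{m_W}\,|v|. \tag{5.3}
$$

Here $\dim U\le m_W/4$. Given $\mathcal G$, both $U$ and the lightness are determined before $G_W$ and $G_{W'}$ are used. We apply (F4) to the restrictions of these matrices to $U$, with $t=\sqrt{m_W}/4$. A union bound over the pairs of members and of windows gives a failure probability of $O(\gamma^2T^2e^{-D/32})=o(1)$.

**(d)** *We have $|I\setminus I'|\le N/(2n)$ and $\mathcal G\subset I'$.*

The vector $u$ is uniform in a subspace of dimension at least $n/4$. By (F5), the expectation of $|I\setminus I'|$ is at most $2T\ell e^{-n/128}$, and Markov's inequality gives the first claim. Given the first claim, the second fails with probability at most $\gamma/n$.

Fix an outcome in which (a)–(d) hold, and put

$$
x':=x^\circ+u/2,\qquad\varphi(x):=\tfrac12-\langle u,x\rangle .
$$

Since $x^\circ\perp u$, we have $\varphi(x')=0$. Also $G\tilde x'=0$ and $|x'|\le3/4$. So (i) follows from (a), and (iii) holds by the definition of $I'$. It remains to decompose $\varphi$.

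*Interpolation.* For each phase $k$, choose a piece $i_k\in\mathcal G$ that is available in it. For $1\le k<T$ we construct a vector $\psi_k$ in the row space of $G$, with $|\psi_k|\le3\sqrt n\,T^4$, such that the anchors $z$ of this stage satisfy

$$
\begin{aligned}
|\psi_k(z)-\varphi(z)|&\le T^4n^{-7}&&\text{if } i_{k-1}\text{ or }i_k\text{ received }z\text{ before phase }k,\\
|\psi_k(z)|&\le T^4n^{-7}&&\text{if }z\text{ was created in phase }k\text{ or later.}
\end{aligned}\tag{5.4}
$$

Let $W_1,\dots,W_r$ be the windows of $\mathcal W_k$ in chronological order, so that $r\le\kappa$. Write $G_l,m_l$ for $G_{W_l},m_{W_l}$. Both $i_{k-1}$ and $i_k$ are light in each $W_l$. Let $U_l$ be the corresponding subspace in (c), and let $\Pi_l$ be the orthogonal projection onto it.

For $l=r,r-1,\dots,1$, let $\xi_l$ be the least-norm solution of

$$
\Pi_lG_l^{\mathsf T}\xi_l=\Pi_l\Big(\varphi-\sum_{l'>l}G_{l'}^{\mathsf T}\xi_{l'}\Big). \tag{5.5}
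$$

By (5.3) and $|\varphi|\le2$, the solution exists and satisfies

$$
|\xi_l|\le\frac4{\sqrt{m_l}}\Big(2+2\sqrt{m_l}\sum_{l'>l}|\xi_{l'}|\Big)\le8\Big(1+\sum_{l'>l}|\xi_{l'}|\Big).
$$

Consequently $\sum_l|\xi_l|\le9^\kappa\le T^4$. Set $\psi_k:=\sum_lG_l^{\mathsf T}\xi_l$, which has the stated norm bound.

If $i_{k-1}$ or $i_k$ received $z$ during $W_l$, then (5.5) gives

$$
\psi_k(z)-\varphi(z)=\sum_{l'<l}\langle\xi_{l'},G_{l'}\tilde z\rangle .
$$

The anchor $z$ was taken from the core after the windows $W_{l'}$ with $l'<l$ had ended, so $|G_{l'}\tilde z|\le n^{-7}$. This proves the first line of (5.4). An anchor from phase $k$ or later satisfies (5.2) for all of $W_1,\dots,W_r$, which proves the second line.

*Telescoping.* Put $\psi_0:=0$, $\psi_T:=\varphi$, and

$$
p_j:=\sum_{k:\ i_k=j}(\psi_{k+1}-\psi_k).
$$

Then $\sum_jp_j=\varphi$. Every $\psi_k$ vanishes at $x'$, and $|p_j|\le6\sqrt n\,T^5\le n^6$. This proves (ii).

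Let $z$ be an anchor that $i_k$ receives in this stage. It was not created in phase $k$. If it was created earlier, then $\psi_k(z)$ and $\psi_{k+1}(z)$ are both within $T^4n^{-7}$ of $\varphi(z)$. If it was created later, both are within $T^4n^{-7}$ of zero. Summing over $k$ gives $|p_j(z)|\le2T^5n^{-7}\le1/(8\gamma)$, which is (iv). □

### 5.3 Combining the stages

**Theorem 5.1** *There are absolute constants $n_0$ and $C$ such that, for $n\ge n_0$, $N\ge8$ and $\varepsilon\le n^{-16}$,*

$$
Q(n,N,\varepsilon)\ \ge\ \frac{Nn\min\{L,n\}}{C\log^3n}.
$$

*The bound already holds for the feasibility problems (5.1).*

*Proof* Put

$$
S:=\min\Big\{\Big\lfloor\frac n{2\gamma}\Big\rfloor,\ \Big\lfloor\frac L{16\log n}\Big\rfloor\Big\}\ge1 .
$$

The product $ST\ell$ has the order stated in the theorem. Suppose that a method always finds an $\varepsilon$-solution within $ST\ell$ calls. By adding idle calls, we may assume that it makes exactly that many.

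Play $S$ stages according to Lemma 5.2, starting with $I_1:=\{1,\dots,N\}$. After stage $\nu$, set $I_{\nu+1}:=I'$. In the coordinates of that stage, replace the core by

$$
\{x:\ |x-x'|\le n^{-8},\ \ p_j(x)=0\ \text{ for all }j\in\mathcal G\}. \tag{5.6}
$$

This is again a ball in an affine subspace, and the dimension has dropped by at most $\gamma$. So the dimension stays at least $n/2$, and $|I_\nu|\ge N/2$ throughout.

In the original coordinates, the final core has radius $n^{-8S}$. Let $\bar x$ be the output. Choose $x^*$ in the final core with

$$
|\bar x-x^*|\ge n^{-8S}, \tag{5.7}
$$

and take the instance given by Lemma 5.1.

Let $K_i^\nu$ be the convex hull of $x^*$ and the anchors that piece $i$ received in stages $\nu,\dots,S$. We claim that

$$
\max_{i\in I_\nu}\operatorname{dist}(\bar x,K_i^\nu)\le\delta
\quad\Longrightarrow\quad
\max_{i\in I_{\nu+1}}\operatorname{dist}(\bar x,K_i^{\nu+1})\le n^7\delta . \tag{5.8}
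$$

The claim is invariant under scaling, so we use the coordinates of stage $\nu$. We extend $p_j$ and $\varphi$ to $\mathbf R^n$ by orthogonal projection. For $i\in I_{\nu+1}$, choose $z_i\in K_i^\nu$ with $|z_i-\bar x|\le\delta$, and write

$$
z_i=\mu_iv_i+(1-\mu_i)w_i .
$$

Here $v_i$ is a convex combination of the anchors of $i$ from stage $\nu$, with $\mu_i=0$ if there are none, and $w_i\in K_i^{\nu+1}$. The point $w_i$ lies in the set (5.6), where $\varphi$ and all $p_j$ vanish. Parts (ii)–(iv) of Lemma 5.2 therefore give

$$
0\le\frac{\mu_i}4\le\varphi(z_i)\le\varphi(\bar x)+\delta,
\qquad
p_j(z_j)\le\frac{\mu_j}{8\gamma}\le\frac{\varphi(\bar x)+\delta}{2\gamma}\quad(j\in\mathcal G).
$$

Summing over $j\in\mathcal G$, we obtain

$$
\varphi(\bar x)=\sum_jp_j(\bar x)\le\frac{\varphi(\bar x)+\delta}2+\gamma n^6\delta .
$$

Hence $\varphi(\bar x)+\delta\le2(1+\gamma n^6)\delta$, and so $\mu_i\le8(1+\gamma n^6)\delta$ for every $i\in I_{\nu+1}$. It follows that $|\bar x-w_i|\le\delta+2\mu_i\le n^7\delta$, which proves (5.8).

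Since $\bar x$ is an $\varepsilon$-solution, the premise of (5.8) holds for $\nu=1$ with $\delta=\varepsilon$. We apply (5.8) $S$ times and use $K_i^{S+1}=\{x^*\}$. This gives

$$
|\bar x-x^*|\le n^{7S}\varepsilon\le n^{-9S},
$$

contradicting (5.7). □

**Corollary 5.1** *Let $n\ge n_0$, $N\ge8$ and $\varepsilon\le n^{-16}$. If $L\le n$ or $N\ge nL^3\log^3(nL)$, then*

$$
\frac1{C\log^3n}\ \le\ \frac{Q(n,N,\varepsilon)}{Nn\min\{L,n\}}\ \le\ C\log n .
$$

*Proof* The lower bound is Theorem 5.1. The upper bound follows from the center of gravity method [14] when $L\le n$, and from Theorem 4.1 otherwise. □

*Remark 2* The proof gives the method exact projections onto the sets $K_i$. Theorem 5.1 therefore also holds for deterministic projection and splitting methods for convex feasibility. It likewise holds for minimizing the sum $\sum_i\operatorname{dist}(x,K_i)$ to accuracy $\varepsilon$.

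*Remark 3* Our results do not determine $Q$ when $\varepsilon>n^{-16}$, or when $L>n$ and $N<nL^3\log^3(nL)$. They also leave open whether the bound (1.2) can be attained with arithmetic work polynomial in $n$.

## References

1. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. J. ACM **36**, 929–965 (1989)
2. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778 (2021)
3. Chazelle, B., Matoušek, J.: On linear-time deterministic algorithms for optimization problems in fixed dimension. J. Algorithms **21**, 579–597 (1996)
4. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42**, 488–499 (1995)
5. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
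6. Fuduli, A., Gaudioso, M., Giallombardo, G., Miglionico, G.: A partially inexact bundle method for convex semi-infinite minmax problems. Commun. Nonlinear Sci. Numer. Simul. **21**, 172–180 (2015)
7. Gao, F., Guibas, L.J., Kirkpatrick, D.G., Laaser, W.T., Saxe, J.: Finding extrema with unary predicates. Algorithmica **9**, 591–600 (1993)
8. Gaudioso, M., Giallombardo, G., Miglionico, G.: An incremental method for solving convex finite min-max problems. Math. Oper. Res. **31**, 173–187 (2006)
9. Gladin, E., Popova, A., Babinskii, G.: Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872 (2026)
10. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. **10**, 1257–1261 (1960)
11. Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete Comput. Geom. **2**, 127–151 (1987)
12. Hettich, R., Kortanek, K.O.: Semi-infinite programming: theory, methods, and applications. SIAM Rev. **35**, 380–429 (1993)
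13. Matoušek, J.: Lectures on Discrete Geometry. Springer, New York (2002)
14. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
15. Pang, L.-P., Lv, J., Wang, J.-H.: Constrained incremental bundle method with partial inexact oracle for nonsmooth convex semi-infinite programming problems. Comput. Optim. Appl. **64**, 433–465 (2016)
16. Sagastizábal, C., Solodov, M.V.: An infeasible bundle method for nonsmooth convex constrained optimization without a penalty function or a filter. SIAM J. Optim. **16**, 146–169 (2005)
17. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
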